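# Anisotropic fundamental frequencies determine arbitrary bounded domains in dimensions $n\ge3$, up to translation, point reflection and polar sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda^H(\Omega)$ be the first Dirichlet eigenvalue of the anisotropic Laplacian generated by a norm $H$. We prove that, for $n\geq3$, its values for norms uniformly close to the Euclidean one determine a bounded connected open set $\Omega\subset\mathbb R^n$ up to a translation, a point reflection and a set of zero capacity. No boundary regularity, convexity or symmetry is assumed.

## 1. Overview and main statements

A recent direction in spectral optimization keeps the domain fixed and varies the operator. Let $\Omega\subset\mathbb R^n$ be a bounded domain, that is, a non-empty bounded connected open set. For an asymmetric seminorm $H$ (a non-negative, convex, positively $1$-homogeneous function), set
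$$\lambda^H(\Omega)=\inf\Big\{\int_\Omega H^2(\nabla u)\,dx:\ u\in H^1_0(\Omega),\ \|u\|_2=1\Big\}.$$
Haddad, Horta and Montenegro [HHM] found, for $n\le2$, the optimal constants in
$$\Lambda^{\min}\,\mathcal M(H)\le\lambda^H(\Omega)\le\Lambda^{\max}\,\mathcal M(H)\tag{1.1}$$
when $\mathcal M(H)=\max_{|\xi|=1}H^2(\xi)$, and also in its $L^p$ version. For symmetric seminorms see [HM, BH]. The upper constant is the first eigenvalue of the Laplacian, and the lower one records the supremum of the lengths of segments in $\Omega$. This suggests two questions:

**(I)** How much of $\Omega$ is determined by the function $H\mapsto\lambda^H(\Omega)$?

**(II)** If $\mathcal M(H)=\lambda^H(\tilde\Omega)$ for a second domain, when do the optimal constants in (1.1) coincide?

The closest published information comes from seminorms depending on one variable. They give the supremal chord length in each direction ([HHM, Proposition 5.1], [BH, Proposition 2.3]). These lengths distinguish centrally symmetric convex domains from one another, but they do not distinguish a ball from another body of the same constant width.

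Question (I) is a counterpart of Kac's problem [K], with one frequency of many operators replacing all frequencies of one operator. Kac's problem has a negative answer in general [GWW], and positive results such as [Z, HZ] concern analytic domains with a symmetry or special shapes. Rough domains are reconstructed in [X] from different data, namely the whole spectrum together with nonlinear couplings of the eigenmodes.

Three operations leave every $\lambda^H$ unchanged: translations, the point reflection $x\mapsto-x$ (replace $u$ by $-u(-\,\cdot)$), and modifications by a set of zero capacity. Our main result says that there are no others.

**Theorem 1.1.** *Let $n\ge3$, let $\varepsilon_0>0$ and let $\Omega,\tilde\Omega\subset\mathbb R^n$ be any bounded domains. The following are equivalent:*

*(a) $\lambda^H(\Omega)=\lambda^H(\tilde\Omega)$ for every norm $H$ with $\max_{|\xi|=1}|H(\xi)-1|<\varepsilon_0$;*

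*(b) $\lambda^H(\Omega)=\lambda^H(\tilde\Omega)$ for every asymmetric seminorm $H$;*

*(c) for some sign and some $z\in\mathbb R^n$, the symmetric difference of $\tilde\Omega$ and $\pm\Omega+z$ has zero capacity.*

The theorem covers polyhedra, fractal boundaries, cracks and domains of infinite topological type. Since $\lambda^H(c\Omega)=c^{-2}\lambda^H(\Omega)$, it also answers (II).

**Corollary 1.1.** *Let $\Omega,\tilde\Omega\subset\mathbb R^n$ be bounded domains, $n\ge3$, and let $\mathcal M(H)=\lambda^H(\tilde\Omega)$. The optimal constants in (1.1) coincide if and only if $\tilde\Omega=c\Omega+z$ up to zero capacity, for some $c\ne0$ and $z\in\mathbb R^n$.*

We do not treat the case $n=2$, nor the $p$-Laplacian with $p\neq2$. Plane domains can, however, be recovered from their cylinders. This applies in particular to the isospectral drums of [GWW].

**Corollary 1.2.** *A bounded domain $D\subset\mathbb R^2$ is determined, up to translation, point reflection and zero capacity, by the numbers $\lambda^H(D\times(0,1))$, where $H$ runs over the norms of $\mathbb R^3$.*

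The proof works in the interior of the domains. Rapid oscillations of the norm reveal the joint distribution of certain second-order invariants of the eigenfunction. We then show that these invariants determine the eigenfunction locally.

Several tools are borrowed. Laminates, Young measures and the div-curl argument come from the work of Murat and Tartar [T]. Support functions of level sets are used as in [LS]. Matching differential invariants is Cartan's method of equivalence [O]. Extracting information from the nonlinear interaction of perturbations is in the spirit of [KLU].

The paper is arranged as follows.

- **Section 2** collects properties of eigenfunctions and introduces level set coordinates.
- **Section 3** extracts two invariants from the frequencies.
- **Section 4** shows that they are non-degenerate for almost every norm of a suitable family.
- **Section 5** proves Theorem 1.1 and Corollary 1.2.

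## 2. Eigenfunctions and level set coordinates

### 2.1. Dependence on the anisotropy

We call $\Phi=H^2/2$ *admissible* if $H$ is a norm, smooth away from the origin, and $D^2\Phi>0$ there. Put $\Phi_0=|\xi|^2/2$. Perturbations $\Psi$ are even, $2$-homogeneous and smooth away from the origin. Their sizes are measured on the unit sphere.

A non-negative minimizer $u=u_\Phi$ for $\lambda=\lambda^H(\Omega)$ solves $-\operatorname{div}\nabla\Phi(\nabla u)=\lambda u$. Since $\nabla\Phi(\xi)=D^2\Phi(\xi)\xi$, Harnack's inequality gives $u>0$. This minimizer is unique, by strict convexity applied to $((u^2+v^2)/2)^{1/2}$ as in [BFK]. We extend it by zero.

Write $A=D^2\Phi(\nabla u)$, with $A=I$ at critical points, and $Q=D^2u$. Difference quotients give $u\in H^2_{loc}(\Omega)$ and, for $v\in\mathbb R^n$,
$$AQv=\partial_v\big(\nabla\Phi(\nabla u)\big),\qquad \operatorname{tr}(AQ)=-\lambda u,\qquad \operatorname{div}(AQv)=-\lambda\,\partial_vu.\tag{2.1}$$
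Since $Q=0$ a.e. on the critical set, that set is null. The De Giorgi–Nash and Meyers estimates [GT, Me] bound $\nabla u$ in $C^\alpha_{loc}\cap W^{1,q}_{loc}$ for some $\alpha>0$ and $q>2$, uniformly for given ellipticity bounds. Away from its critical set $u$ is smooth, and it is analytic there if $\Phi$ is analytic [Mo].

Suppose $\Phi_k\to\Phi$ uniformly on the sphere, with uniform ellipticity. Then $u_{\Phi_k}$ is a minimizing sequence for $\Phi$. By uniqueness and uniform convexity it converges to $u$ in $H_0^1$, and hence in $C^1_{loc}$. If $\Phi_k\to\Phi$ smoothly, Schauder estimates give smooth convergence away from the critical set. Testing each of two problems with the minimizer of the other, we obtain
$$\delta\lambda=2\int_\Omega\Psi(\nabla u)\,dx,\tag{2.2}$$
where $\delta$ denotes the derivative along $\Phi+s\Psi$ at $s=0$.

**Lemma 2.1.** *If $\Phi$ is close to $\Phi_0$ in $C^2$, then $\delta u$ exists weakly in $H^1_0$ and in $C^\infty_{loc}(\{\nabla u\neq0\})$. It is the unique solution in $H^1_0$, orthogonal to $u$, of*
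$$\operatorname{div}(A\nabla\delta u)+\lambda\,\delta u=-\operatorname{div}\nabla\Psi(\nabla u)-\delta\lambda\,u,\tag{2.3}$$
*and $\|\delta u\|_{H^1}\le c\|\Psi\|_{C^1}$.*

*Proof.* Let $u_s,\lambda_s$ correspond to $\Phi+s\Psi$. The function $w=u_s-u$ is orthogonal to $u_s+u$ and solves
$$\operatorname{div}(A_s\nabla w)+\lambda w=-s\operatorname{div}\nabla\Psi(\nabla u_s)-(\lambda_s-\lambda)u_s,\qquad A_s=\int_0^1D^2\Phi(\nabla u+r\nabla w)\,dr.$$
Here $A_s$ is close to $I$, and $(u_s+u)/2$ is close to $u_{\Phi_0}$. The spectral gap of the Laplacian therefore gives
$$\int_\Omega (A_s\nabla w\cdot\nabla w-\lambda w^2)\ge c'\|w\|_{H^1}^2.$$
Hence $\|w\|_{H^1}\le c|s|\|\Psi\|_{C^1}$. Since $A_s\to A$ a.e., every weak limit of $w/s$ solves (2.3). The same coercivity gives uniqueness, and Schauder estimates give the local smooth convergence. ∎

### 2.2. Two quadratic forms

Put $d=n-1\geq2$ and $y(\xi)=(\xi_1,\dots,\xi_d)/\xi_n$. For a symmetric matrix $B$ write $B[\eta,\zeta]=B\eta\cdot\zeta$ and $B[\eta]=B[\eta,\eta]$.

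Where $u_n=\partial_nu\ne0$, let $Y=y(\nabla u)$ and $E\eta=(\eta,-\eta\cdot Y)$ for $\eta\in\mathbb R^d$. Then $E$ parametrizes the tangent space of the level set, and $DY=E^TQ/u_n$. Define
$$L=\frac{E^TQE}{u_n},\qquad G=\frac{E^TQAQE}{u_n^2},\qquad \tau(\eta)=\frac{L[\eta]}{G[\eta]},\qquad M(\eta)=\frac{L[\eta]^2}{G[\eta]}.$$
The map $Y$ is a submersion exactly on $\Omega_*=\{u_n\neq0,\ G>0\}$.

Where $L$ is invertible, $(y,t)=(Y,u)$ are local coordinates. Applied to functions of $(y,t)$, the symbol $\nabla$ refers to $y$. Let $h(y,t)=x\cdot(y,1)$. From $dt=u_n\,(y,1)\cdot dx$ we get
$$x=(\nabla h,\ h-y\cdot\nabla h),\qquad h_t=1/u_n,\qquad R:=\nabla^2h=L^{-1}.\tag{2.4}$$
Finally set
$$\gamma(y)=H(y,1),\qquad b=\nabla\log\frac{\gamma}{|h_t|},\qquad C=\gamma\nabla^2\gamma+\gamma^2\,b\otimes b.$$
Note that $C>0$ and $\gamma/|h_t|=H(\nabla u)$.

**Lemma 2.2.** *We have $G=LCL$ and $Q[x_t]=-h_{tt}/h_t$. Moreover,*
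$$\frac{R_t}{h_t}-\frac C{\gamma^2}=-\nabla b-b\otimes\nabla\log\gamma-\nabla\log\gamma\otimes b,\tag{2.5}$$
$$\operatorname{tr}(CL)=\gamma^2\frac{h_{tt}}{h_t^2}-\lambda t\,h_t.\tag{2.6}$$

*Proof.* Let $\xi=(y,1)$. Differentiating $\nabla u=\xi/h_t$ gives
$$QE\eta/u_n=(L\eta,0)-(\nabla\log|h_t|\cdot L\eta)\,\xi,\qquad Qx_t=-h_{tt}h_t^{-2}\xi .$$
The first two claims follow from $A=(\nabla H\otimes\nabla H+HD^2H)(\xi)$ and $\xi\cdot x_t=h_t$. Differentiating the definition of $b$ gives (2.5). Finally,
$$Q=u_n^{-1}QEL^{-1}E^TQ-h_{tt}h_t^{-3}\,\xi\otimes\xi,$$
as one checks on the vectors $E\eta$ and $x_t$. Inserting this in $\operatorname{tr}(AQ)=-\lambda t$ gives (2.6). ∎

## 3. Lamination of anisotropies

From now on we assume (a) of Theorem 1.1. Let $\mathscr U$ be the set of admissible $\Phi$ covered by (a). A tilde marks objects attached to $\tilde\Omega$.

### 3.1. Audible functions

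A *state* is a pair $(L,G)$ of symmetric $d\times d$ matrices with $G>0$. Put $N=LG^{-1}L$, so that
$$N[\eta]=\sup_{\zeta\neq0} \frac{L[\eta,\zeta]^2}{G[\zeta]}\ge M(\eta).$$
For the state of an eigenfunction, the Cauchy–Schwarz inequality gives $N\le E^TA^{-1}E$.

Let $f$ be a Borel function of the state which is bounded whenever $N$ is bounded. We call $f$ *audible* if
$$\int_{\Omega_*}\varphi(Y)f(L,G)\,u_n^2\,dx=\int_{\tilde\Omega_*}\varphi(\tilde Y)f(\tilde L,\tilde G)\,\tilde u_n^2\,dx\tag{3.1}$$
for all $\Phi\in\mathscr U$ and $\varphi\in C_c(\mathbb R^d)$.

The constant $1$ is audible. Indeed, (2.2) with $\Psi=\xi_n^2\varphi(y(\xi))$ shows that the image of $u_n^2dx$ under $Y$ is the same for both domains. The part coming from $\Omega_*$ is absolutely continuous, and the rest is singular by Sard's theorem.

For $\eta\neq0$ and $1+sN[\eta]>0$, define
$$\mathcal T_{s,\eta}(L,G)=\big(LS,\ S^T(G+sL\eta\otimes L\eta)S\big),\qquad S\zeta=\zeta-\frac{sL[\eta]L[\eta,\zeta]}{G[\eta]+sL[\eta]^2}\,\eta .\tag{3.2}$$
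The map $S$ fixes the vectors $L$-orthogonal to $\eta$, and $S\eta=\eta/(1+sM(\eta))$. The operation $\mathcal T_{s,\eta}$ is independent of the basis and commutes with restriction to subspaces containing $\eta$. It replaces $N$ by
$$N_s=N-\frac{s\,N\eta\otimes N\eta}{1+sN[\eta]},\qquad\text{so that}\quad N_s\le N\quad\text{and}\quad N_s[\eta]\le\frac1s\quad\text{for }s>0.\tag{3.3}$$

**Proposition 3.1.** *If $f$ is continuous and audible, then so is $\mathcal L_{s,\eta}f:=(1+sM(\eta))\,f\circ\mathcal T_{s,\eta}$, for every $s>0$ and $\eta\ne0$.*

*Proof.* Fix $\Phi\in\mathscr U$, an open ball $B\subset\mathbb R^d$ and a cutoff $\chi_0\ge0$ equal to $1$ on $B$. Choose a smooth $1$-periodic $\psi$ with $\psi''=s$ on some interval and $\psi''\ge-c$ everywhere. For small $c>0$ and $\epsilon>0$, the functions
$$\Phi_\epsilon=\Phi+\epsilon^2\xi_n^2\,\chi_0(y)\,\psi(\eta\cdot y/\epsilon)$$
are uniformly elliptic, belong to $\mathscr U$ and tend to $\Phi$ in $C^1$.

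Put $z_\epsilon=\eta\cdot Y_\epsilon/\epsilon$, $e=E\eta$ and $k=Qe$. Locally uniformly in $\Omega_*\cap\{Y\in B\}$ we have $A_\epsilon=A(z_\epsilon)+o(1)$, where
$$A(z)=A+\psi''(z)\,e\otimes e.$$
Along a subsequence, $(z_\epsilon \bmod 1,Q_\epsilon)$ generates a Young measure. Denote its variables by $(z,P)$ and its expectation at $x$ by $\langle\cdot\rangle$. By the $W^{1,q}_{loc}$ bound, it represents the weak limits of quadratic expressions in $Q_\epsilon$.

**First step: weak limits.** By (2.1), $A_\epsilon Q_\epsilon\rightharpoonup AQ$. If $F_\epsilon\to F$ locally uniformly and weakly in $H^1_{loc}$, integration by parts and (2.1) give, in distributions,
$$\nabla F_\epsilon\wedge Q_\epsilon v\to\nabla F\wedge Qv,\qquad \nabla F_\epsilon\cdot A_\epsilon Q_\epsilon v\to\nabla F\cdot AQv .$$
Let $\chi$ be continuous and periodic, with mean $\bar\chi$. Apply this to $F_\epsilon=\epsilon\int_0^{z_\epsilon}\chi$, which tends to $\bar\chi\,\eta\cdot Y$, and also to $F_\epsilon=\partial_vu_\epsilon$. For a.e. $x$ and all $\chi$ and $v$ we obtain
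$$\langle\chi Pe\rangle=\bar\chi k,\qquad\langle\chi\,Pe\wedge Pv\rangle=\bar\chi\,k\wedge Qv,\qquad\langle\chi\,A(z)[Pe,Pv]\rangle=\bar\chi A[k,Qv],\tag{3.4}$$
$$\langle A(z)Pv\rangle=AQv,\qquad\langle A(z)[Pv]\rangle=A[Qv].\tag{3.5}$$

**Second step: identification of the Young measure.** The function
$$\rho(z)=A(z)[k]/A[k]=1+\psi''(z)M(\eta)$$
is positive and has mean $1$. Expanding and using (3.4),
$$\big\langle\rho\,A(z)[Pe-k/\rho]\big\rangle=A[k]-2A[k]+A[k]=0.$$
Thus $Pe=k/\rho$, and the first identity in (3.4) shows that $z$ has law $\rho\,dz$.

By the other two identities, the conditional mean $Q(z)$ of $P$ given $z$ satisfies $k\wedge Q(z)v=k\wedge Qv$ and $A(z)[k,Q(z)v]=A[k,Qv]$. Hence
$$Q(z)=Q-\frac{\psi''(z)\,e\cdot k}{A(z)[k]}\,k\otimes k.$$
Write $Q(z)v=Qv-\beta(z)k$. Then $\langle\beta\rangle=0$, because $\psi''$ has mean zero. Therefore
$$\langle A(z)[Q(z)v]\rangle=\langle A(z)Q(z)v\rangle\cdot Qv-\langle\beta\rangle A[k,Qv]=A[Qv].$$
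Comparison with (3.5) shows that the conditional variance vanishes, so $P=Q(z)$. Since $Q(z)E=QES$, with $\psi''(z)$ in place of $s$ in (3.2), the state determined by $A(z)$ and $Q(z)$ is $\mathcal T_{\psi''(z),\eta}(L,G)$.

**Third step: passage to the limit.** Take $\chi$ with mean $1$, supported where $\psi''=s$. Apply (3.1) to $\Phi_\epsilon$ with the test function $\varphi(y)\chi(\eta\cdot y/\epsilon)$, where $\varphi\in C_c(B)$.

By the second step and the strong $H^1$ convergence, the part of the left side lying in the set $\Omega_*$ of $\Phi$ tends to $\int_{\Omega_*}\varphi(Y)\,\mathcal L_{s,\eta}f\,u_n^2$. The remaining part is bounded in the limit by a constant times $\int_{\Omega\setminus\Omega_*}|\varphi(Y)|u_n^2$. The same holds for $\tilde\Omega$.

Thus the difference of the two sides of (3.1) for $\mathcal L_{s,\eta}f$ is an absolutely continuous measure on $B$ dominated by a singular one. It is therefore zero. ∎

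### 3.2. Two invariants

Let a subscript $\circ$ denote the upper left $2\times2$ block. When $R_\circ$ is invertible, put
$$J=\frac{R_{11}}{C_{11}}\operatorname{tr}\big(C_\circ R_\circ^{-1}\big)-1.$$

**Proposition 3.2.** *Let $\Phi\in\mathscr U$. For almost every $x\in\Omega_*$ at which $L$ is definite and $J\ne1$, there is $\tilde x\in\tilde\Omega_*$ at which $\tilde L$ and $\tilde R_\circ$ are invertible and*
$$\tilde Y(\tilde x)=Y(x),\qquad\tilde C_{11}(\tilde x)=C_{11}(x),\qquad\tilde J(\tilde x)^2=J(x)^2.$$

*Proof.* Proposition 3.1 with $f=1$ shows that each $M(\zeta)$ is audible. Hence so is
$$\frac1{s_2\cdots s_d}\,\mathcal L_{s_d,e_d}\cdots\mathcal L_{s_2,e_2}\,\mathcal L_{s,e_1}\,M\big(e_1+\sqrt{rs_2}\,e_2\big),\qquad r,s>0.\tag{3.6}$$
By (3.3), this is bounded uniformly in $s_2,\dots,s_d\ge1$ when $N$ is bounded. We let $s_d,\dots,s_2$ tend to infinity, in this order. The limit is audible by dominated convergence, and we now compute it.

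Let $f_d,\dots,f_1$ arise from $e_d,\dots,e_1$ by Gram–Schmidt orthogonalization with respect to $L$, without normalization. Write $L_j,G_j,\tau_j,M_j$ for the values at $f_j$. If the process stops because $L_j=0$ for some $j\geq2$, the limit is zero, and we put $w_0=w=0$ below.

Otherwise, (3.2) shows that the limit $s_j\to\infty$ produces the factor $M_j$. It also pulls the remaining forms back by the $L$-orthogonal projection along $f_j$. At the last stage, the state obtained after $\mathcal T_{s_2,e_2}$, written in the basis $(e_1,\sqrt{s_2}\,e_2)$, tends to
$$\big(\operatorname{diag}(L_1,\tau_2^{-1}),\ \operatorname{diag}(G_1,\tau_2^{-2})\big).$$
The map $\mathcal T_{s,e_1}$ then divides $L_1$ and $G_1$ by $\rho=1+sM_1$. With $w_0=M_2\cdots M_d$, the limit of (3.6) is therefore
$$w_0\,\frac{(L_1+r\rho\,\tau_2^{-1})^2}{G_1+r\rho\,\tau_2^{-2}}=w_0(r\rho+M_1)-w\,\frac{rK_1+rsK_2}{1+rK_1+rsK_2},$$
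where
$$w=w_0G_1(\tau_1-\tau_2)^2,\qquad K_1=\frac1{\tau_2^2G_1},\qquad K_2=\frac{\tau_1^2}{\tau_2^2}.$$
Replacing the final $M$ in (3.6) by $1$ shows that $w_0$ and $w_0M_1$ are audible. Consequently $w\,\dfrac{a\cdot K}{c+a\cdot K}$ is audible for all $a\in(0,\infty)^2$ and $c>0$, where $K=(K_1,K_2)$.

For $\varphi\ge0$, let $m$ be the image of $\varphi(Y)\,w\,u_n^2dx$ under $K$. We have
$$\frac{a\cdot K}{c+a\cdot K}=c\int_0^\infty e^{-cr}(1-e^{-r\,a\cdot K})\,dr.$$
By uniqueness of the Laplace transform, $\int(1-e^{-a\cdot K})\,dm$ is the same for both domains. Subtracting its values at $a+(1,1)$ and at $a$ gives the Laplace transform of the finite measure $(1-e^{-K_1-K_2})m$. Since $K_1>0$, this determines $m$. Thus the image of $w\,u_n^2dx$ under $(Y,K)$ is the same for both domains.

If $w_0>0$ and $K_2>0$, all the $L_j$ are non-zero, so $L$ and $R_\circ$ are invertible. The vector $Lf_1$ equals $e_1/R_{11}$, and $Lf_1,Lf_2$ form an $R$-orthogonal basis of $\operatorname{span}(e_1,e_2)$. Using $G=LCL$ we find
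$$M_1=1/C_{11},\qquad\tau_1=R_{11}/C_{11},\qquad\tau_1^{-1}+\tau_2^{-1}=\operatorname{tr}(C_\circ R_\circ^{-1}).$$
Hence $J=\tau_1/\tau_2$ and $K=(C_{11}J^2,J^2)$.

At the points $x$ of the statement, $w>0$ and $K_2>0$. The equality of measures therefore places $(Y,K)(x)$, for almost all such $x$, in the $\sigma$-compact image of $\{\tilde w>0,\ \tilde K_2>0\}$. ∎

For $n=2$ one has $\mathcal L_{s,\eta}M=M$, so iterated lamination produces no further audible functions. This is why the method does not reach the plane.

## 4. Non-degeneracy for almost every anisotropy

Applying one linear map close to the identity to both domains preserves (a), with a smaller $\varepsilon_0$, and does not affect (c). We may therefore assume that the covariance matrix of the uniform measure on $\Omega$ has simple eigenvalues.

### 4.1. The Euclidean eigenfunction

**Lemma 4.1.** *For $\Phi=\Phi_0$ there is $x_0\in\Omega$ at which $Q<0$, $u_n\ne0$, and $L$ is not a multiple of $G$.*

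*Proof.* **First step: a point with $Q<0$.** Exhaust $\Omega$ by smooth domains. Their normalized first eigenfunctions $u_k$ are uniformly bounded and converge to $u$ in $C^2_{loc}$. Touching the graph of $u_k$ from above with planes shows that the gradient image of $\{D^2u_k\le0\}$ contains a ball of radius $\max u_k/\operatorname{diam}\Omega$. Thus
$$\int_{\{D^2u_k\le0\}}|\det D^2u_k|\ge c>0.$$
The integrand is at most $(\lambda_ku_k/n)^n$, so half of this lower bound comes from a fixed compact subset of $\Omega$. In the limit we find a point with $Q<0$. Hence there is a ball on which $Q<0$ and $u_n\neq0$.

Suppose, for a contradiction, that $L$ is a multiple of $G$ throughout that ball.

**Second step: compatibility conditions.** In this proof only, we replace $y$ by $\nu=\nabla u/|\nabla u|$ and use covariant derivatives on the unit sphere. Thus
$$h=x\cdot\nu,\qquad R=\nabla^2h+hI,\qquad b=-\nabla\log h_t,\qquad C=I+b\otimes b.$$
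The assumption says that $R=\kappa C$ for a non-vanishing function $\kappa$. Let a dot denote $h_t^{-1}\partial_t$, and put $\alpha=1-\dot\kappa$. Equations (2.5) and (2.6), read at $y=0$ after a rotation, become
$$\nabla b=\alpha C-\kappa(\dot b\otimes b+b\otimes\dot b),\qquad \frac d\kappa=\frac{h_{tt}}{h_t^2}-\lambda th_t.\tag{4.1}$$
With $v=\nabla\kappa-\kappa\alpha b$, the Codazzi identity $\nabla_iR_{jk}=\nabla_jR_{ik}$ reads
$$v_iC_{jk}-v_jC_{ik}+\kappa^2(b_i\dot b_j-b_j\dot b_i)b_k=0.\tag{4.2}$$

Suppose first that $b\not\equiv0$, and work where $b\ne0$. Take an orthonormal frame with first vector $e=b/|b|$. For $j>1$, (4.2) gives
$$v_1=0,\qquad(1+|b|^2)v_j=\kappa^2|b|^2\dot b_j.$$
Differentiating the second equation of (4.1) in the direction $j$ gives $v_j=\kappa^2\dot b_j/d$. Therefore
$$\big(1-(d-1)|b|^2\big)\dot b_j=0.$$
On an open set where $\dot b_j\ne0$, the length $|b|$ would be constant, so $(\nabla b)b=0$. But by (4.1) the $j$-th component of this vector is $-\kappa|b|^2\dot b_j$. We conclude that $\dot b\parallel b$ and $v=0$.

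**Third step: a symmetry.** By (4.1) we now have $\nabla|b|\parallel e$ and $\nabla e=q(I-e\otimes e)$, with $q=\alpha/|b|$. Both $b$ and $\alpha b=\nabla\log|\kappa|$ are gradients. Hence $\nabla\alpha\parallel e$ and $\nabla q\parallel e$. The Riccati equation on the sphere gives $\partial_eq=-1-q^2$.

The vector $e-q\nu\in\mathbb R^n$ thus has zero derivative in directions orthogonal to $e$, and derivative $-q(e-q\nu)$ along $e$. It is independent of $t$, because $e$ is. So it spans a fixed axis, and $b$ and $\nabla\kappa$ are tangent to the meridians of that axis. Consequently $h_t$, $\kappa$ and $R$ are locally invariant under rotations about the axis. If instead $b\equiv0$, then (4.2) gives $\nabla\kappa=0$, and this invariance holds for any axis.

Let $X\ne0$ be a skew matrix annihilating the axis. The function $g=\nabla h\cdot X\nu=-Xx\cdot\nu$ is independent of $t$ and solves $\nabla^2g+gI=0$. Hence $g=c\cdot\nu$ for a constant vector $c$, that is,
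$$(Xx+c)\cdot\nabla u=0 .$$
By analyticity this holds in $\Omega$, and thus a.e. in $\mathbb R^n$. So $\Omega=\{u>0\}$ is invariant, up to null sets, under the rigid motions generated by $Xx+c$. Its covariance matrix then commutes with $X$. This is impossible, since its eigenvalues are simple. ∎

### 4.2. Differentiating identities in the anisotropy

Let $\Psi_1,\Psi_2,\dots$ be the $2$-homogeneous extensions of a basis of even spherical harmonics, multiplied by small positive constants. Put
$$\Phi_{\mathbf a}=\Phi_0+\sum_i a_i\Psi_i,\qquad\mathbf a\in\Theta=(-1,1)^{\mathbb N},$$
and give $\Theta$ the product topology and the uniform product measure. We choose the constants so small that the series converges uniformly in a complex neighbourhood of the sphere, and that for all $\mathbf a$:

- $\Phi_{\mathbf a}\in\mathscr U$, and Lemma 2.1 applies to both domains;
- the three conclusions of Lemma 4.1 hold in a fixed ball $U\ni x_0$;
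- the coordinates $x(y,t)\in U$ are defined on a fixed open box $W$.

Each $\Phi_{\mathbf a}$ is analytic, so $h$ is analytic in $(y,t)$.

Let $F$ be a smooth function of finitely many derivatives of $h$ and $\gamma$, in a level set chart of either domain. Take $\eta\neq0$ and
$$\Psi=\xi_n^2\chi_0(y)e^{i\omega\eta\cdot y},$$
where the cutoff $\chi_0$ equals $1$ on the chart. Extending $\delta$ complex linearly, define
$$\mathcal D_\eta F=-\lim_{\omega\to\infty}\omega^{-2}e^{-i\omega\eta\cdot y}\,\delta F$$
whenever the limit exists. This operation obeys the chain rule. We also put $\hat G=G/(\det G)^{1/d}$.

**Lemma 4.2.**

*(i) $\mathcal D_\eta$ annihilates $\gamma$, $\nabla\gamma$, $\partial_t^jh$ and $\nabla\partial_t^jh$ for all $j\ge0$. Moreover,*
$$\mathcal D_\eta C=\mathcal D_\eta(\gamma\nabla^2\gamma)=\eta\otimes\eta,\qquad\mathcal D_\eta\partial_t^jR=\partial_t^j\tau(\eta)\,\eta\otimes\eta .$$
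*In particular, $\mathcal D_\eta$ commutes with $\partial_t$ on functions of these quantities.*

*(ii) The largest and smallest eigenvalues of $\hat G^{-1}\mathcal D_\eta\hat G$ differ by $C^{-1}[\eta]$.*

*(iii) Suppose $F=0$ on a measurable set $\mathcal E$ of points $(\mathbf a,y,t)$. Then, almost everywhere on $\mathcal E$, the derivatives of $F$ in $(y,t)$ vanish and $\delta F=0$ for all $\Psi$. In particular, $\mathcal D_\eta F=0$ for all $\eta$.*

*Proof.* (i) Put $\phi=\eta\cdot Y$. Then $A[\nabla\phi]=G[\eta]>0$, and the leading term of $\operatorname{div}\nabla\Psi(\nabla u)$ is $-\omega^2u_nL[\eta]e^{i\omega\phi}$. We solve (2.3), without its last term, order by order with
$$v^{(m)}=e^{i\omega\phi}\sum_{j\le m}\omega^{-j}v_j,\qquad v_0=-u_n\tau(\eta).$$
Each step only requires division by $G[\eta]$.

Fix $k$ and take $m$ large. By Lemma 2.1, $\delta u-v^{(m)}$ is locally $O(\omega)$ in $H^1$. It solves a fixed smooth elliptic equation whose right side is $O(\omega)$ in $C^k$. Hence it is locally $O(\omega)$ in $C^k$.

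Since $\delta h=-h_t\,\delta u$, we get
$$\delta h=e^{i\omega\eta\cdot y}\big(\tau(\eta)+O(\omega^{-1})\big)+O(\omega),\qquad\delta\gamma=\gamma^{-1}e^{i\omega\eta\cdot y},$$
with both remainders measured in $C^k$. This gives (i).

(ii) By (i), $\mathcal D_\eta L=-\tau\,L\eta\otimes L\eta$. Using $G=LCL$, we find
$$\mathcal D_\eta G=v\otimes v-\tau^2\,G\eta\otimes G\eta,\qquad v=L\eta-\tau G\eta.$$
The vectors $v$ and $G\eta$ are $G^{-1}$-orthogonal. The extreme eigenvalues of $G^{-1}\mathcal D_\eta G$ are therefore $G^{-1}[v]$ and $-\tau^2G[\eta]$. Their difference is $G^{-1}[L\eta]=C^{-1}[\eta]$. Passing to $\hat G$ subtracts a scalar matrix.

(iii) On a coordinate line, the zeros of $F$ at which its derivative does not vanish are isolated, hence countable. By Fubini's theorem, the countably many partial derivatives in $y,t,a_1,a_2,\dots$ vanish a.e. on $\mathcal E$. At a fixed point, $\delta F$ is linear and continuous in $\Psi\in C^\infty$, by Lemma 2.1 and interior estimates. The $\Psi_i$ span a dense subspace of the even perturbations, so the claim follows. ∎

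### 4.3. Generic properties

We regard $G[\eta]$ as a polynomial in $\eta$. It is positive definite in $d\ge2$ variables, so it has no real linear factor. It is therefore *prime* in $\mathbb R[\eta]$. On $\Theta\times W$ it does not divide $L[\eta]$.

By Lemma 4.2,
$$\mathcal D_\eta J=P[\eta]+\frac{L[\eta]B[\eta]}{G[\eta]},\qquad P=\frac{\partial J}{\partial C},\quad B=\frac{\partial J}{\partial R}.\tag{4.3}$$
Here
$$B_{22}=-(R_{11}/C_{11})\,C_\circ[R_\circ^{-1}e_2]\neq0.$$
Also $\operatorname{tr}(BR)=0$, because $J$ is $0$-homogeneous in $R$. Since $R$ is definite, $B$ is not a multiple of $G$. Thus, on $\Theta\times W$, the rational function (4.3) has reduced denominator $G[\eta]$.

**Proposition 4.1.** *Almost everywhere in $\Theta\times W$:*

*(i) $J\ne1$;*

*(ii) $G_t$ is not a multiple of $G$;*

*(iii) $b_1\ne0$, $\partial_tb_1\neq0$, and $b,b_t$ are linearly independent.*

*Proof.* (i) This follows from (4.3) and Lemma 4.2(iii).

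(ii) Otherwise $\partial_t\hat G=0$ on a set of positive measure, and then $\partial_t\mathcal D_\eta\hat G=0$ a.e. on that set. By analyticity, for some $\mathbf a$ both identities hold throughout $W$, for all $\eta$. Lemma 4.2(ii) gives $C_t=0$. Hence $b_t=0$ and $h_t=\phi(t)k(y)$.

The equation $LCL=G$ determines a definite matrix $L$ up to sign. So $R=\varrho(y,t)R(y,t_0)$ for a scalar function $\varrho$. The symmetry of the third derivatives of $h$ gives $\nabla\varrho=0$. Comparing with $R_t=\phi\nabla^2k$, we get $\varrho'=c\phi$ for a constant $c$.

If $\gamma/k$ were constant, then $b=0$ and (2.5) would give $R\parallel C$. This means $L\parallel G$, which is excluded. So $\gamma/k$ is not constant. On the other hand, (2.6) says that
$$\frac{\gamma^2}{k^2}\cdot\frac{\varrho\phi'}{\phi^2}-\lambda\,t\phi\varrho$$
is independent of $t$. Both $c_1=\varrho\phi'/\phi^2$ and $t\phi\varrho$ must therefore be constant.

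The logarithmic derivative of the latter gives $1/t+(c+c_1)\phi/\varrho=0$. Hence $t\phi/\varrho$ is constant too, and so is $t\phi$. Lemma 2.2 then yields $Q[x_t]=-\phi'/\phi=1/t>0$, contradicting $Q<0$.

(iii) By (2.5),
$$\mathcal D_\eta\nabla b=q\,\eta\otimes\eta,\qquad\mathcal D_\eta\nabla b_t=q_t\,\eta\otimes\eta,\qquad q=\gamma^{-2}-\tau_t(\eta)/h_t .$$
By (ii), the reduced denominators of $q$ and $q_t$ are $G[\eta]^2$ and $G[\eta]^3$.

If $b_1$ or $\partial_tb_1$ vanished on a set of positive measure, applying $\nabla$ and then $\mathcal D_\eta$ would give $q=0$ or $q_t=0$. The same operations applied to $b_1\partial_tb_2-b_2\partial_tb_1=0$ give
$$q\,(\eta_1\partial_tb_2-\eta_2\partial_tb_1)+q_t\,(b_1\eta_2-b_2\eta_1)=0.$$
Since $b_1\neq0$, comparing denominators rules this out. ∎

## 5. Determination of the domain

We first prove a local statement, and then continue it to the whole domain.

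**Proposition 5.1.** *For almost every $\mathbf a\in\Theta$ there are a sign, $z\in\mathbb R^n$ and $c>0$ such that $\tilde u(\pm x+z)=c\,u(x)$ on a non-empty open subset of $U$.*

*Proof.* **First step: matching.** Denote the level variable of $\tilde u$ by $s$. By Propositions 3.2 and 4.1, for a.e. $(\mathbf a,y,t)$ there is a point $(y,s)$ in a chart of $\tilde\Omega$ at which
$$\tilde b_1^2=b_1^2,\qquad \tilde J=\pm J.$$
The map $(y,t)\mapsto(y,b_1^2)$ is a local diffeomorphism almost everywhere. Sard's theorem, applied to $(y,s)\mapsto(y,\tilde b_1^2)$, therefore allows us to assume that $\partial_s\tilde b_1^2\ne0$.

By the implicit function theorem and second countability, these matches lie on countably many graphs $s=T(\mathbf a,y,t)$ solving $\tilde b_1^2=b_1^2$. Each $T$ is continuous on the product of an open subset of $\Theta$ with a box, and is analytic in $(y,t)$. Its variation $\delta T$ is given by implicit differentiation. In particular $\mathcal D_\eta T=0$.

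From now on, quantities with a tilde are evaluated at $(y,T)$, and $\partial_t$ acts on them as $T_t\partial_s$. The formulas of Lemma 4.2(i) remain valid for them, with $\tilde\tau$ and $\partial_s$. Part (iii) also remains valid, with the same proof.

Fix one graph and one sign, and let $\mathcal E$ be the set where $\tilde J=\pm J$. All identities below hold almost everywhere on $\mathcal E$, and may therefore be differentiated there.

**Second step: the forms $G$ and $C$.** We have $\mathcal D_\eta\tilde J=\pm\mathcal D_\eta J$. The right side has reduced denominator $G[\eta]$, while the denominator of the left side divides $\tilde G[\eta]$. Hence $\tilde G$ is a positive multiple of $G$, and their normalizations $\hat G$ coincide.

Apply $\mathcal D_\eta$ to this last equality. Lemma 4.2(ii) gives $\tilde C=C$. Thus
$$\tilde b=\sigma b,\qquad\sigma=\pm1,$$
and after splitting $\mathcal E$ we may take $\sigma$ constant.

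**Third step: the function $\tau$.** Differentiating $\tilde b=\sigma b$ in $t$ gives $T_t\tilde b_s=\sigma b_t$, so $T_t\ne0$. Differentiating in $y$ and using (2.5) for both domains, we obtain
$$\frac{\tilde R_s}{\tilde h_s}-\frac C{\gamma^2}=\sigma\Big(\frac{R_t}{h_t}-\frac C{\gamma^2}+b_t\otimes\frac{\nabla T}{T_t}\Big).\tag{5.1}$$
Take the exterior product of each column with $b_t$, which removes the last term, and apply $\mathcal D_\eta$. For $\eta$ not parallel to $b_t$, and so by continuity for all $\eta\ne0$, this gives
$$\tilde\tau_s/\tilde h_s-\gamma^{-2}=\sigma(\tau_t/h_t-\gamma^{-2}).$$
With $\mu=T_t\tilde h_s/h_t\ne0$, this reads
$$\partial_t\tilde\tau=\sigma\mu\,\tau_t+(1-\sigma)\mu h_t/\gamma^2.\tag{5.2}$$

Write $\tau=\ell/\hat G$ and $\tilde\tau=\tilde\ell/\hat G$ as quotients of quadratic forms in $\eta$. Multiplying (5.2) by $\hat G^2$ shows that $\hat G$ divides $(\tilde\ell-\sigma\mu\ell)\hat G_t$. By Proposition 4.1(ii), it divides the first factor. Hence
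$$\tilde\tau=\sigma\mu\tau+\beta,\tag{5.3}$$
where $\beta=\tilde\tau(e_1)-\sigma\mu\tau(e_1)$ is independent of $\eta$. Substitute (5.3) into (5.2). Since $\tau$ is not constant in $\eta$, we get
$$\mu_t=0,\qquad\beta_t=(1-\sigma)\mu h_t/\gamma^2.\tag{5.4}$$

**Fourth step: a homothety.** We have $R=CLG^{-1}$, and likewise for $\tilde R$. By the second step, (5.3) is therefore equivalent to
$$\tilde R=\sigma\mu R+\beta C.$$
Differentiate this in $t$ and compare with (5.1), using (5.4). The result is
$$\beta\gamma^2(b\otimes b_t+b_t\otimes b)=\sigma\mu h_t\,b_t\otimes\nabla T/T_t.$$
The matrix in parentheses has rank two by Proposition 4.1(iii), whereas the right side has rank at most one. Thus $\beta=0$ and $\nabla T=0$, and (5.4) forces $\sigma=1$. Finally, $\tilde b=b$ gives $\nabla\mu=0$.

For almost every $\mathbf a$, one of the countably many sets $\mathcal E$ has a section of positive measure on which these identities hold. By analyticity they hold on the whole box. There $T=T(t)$, the number $\mu$ is constant, and $\tilde h(y,T(t))-\mu h(y,t)$ is an affine function of $y$ alone. By (2.4),
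$$\tilde u(\mu x+z)=T(u(x))$$
on an open subset of $U$, for some $z$.

**Final step: the scale.** Both eigenfunctions have the same eigenvalue $\lambda$. Their equations give
$$T''(u)H^2(\nabla u)-\lambda uT'(u)=-\mu^2\lambda T(u).$$
Since $b\ne0$ almost everywhere, $H(\nabla u)$ is non-constant on almost every level set. Hence $T''=0$ and $tT'=\mu^2T$. As $T'\neq0$, this means that $\mu=\pm1$ and $T=ct$. Both eigenfunctions are positive, so $c>0$. ∎

The next lemma takes the place of boundary regularity.

**Lemma 5.1.** *Let $V$ be a domain and let $u\in C^1(V)$ be positive. Let $D$ be open and $v\in H_0^1(D)$. If $u=v$ on a component $V_0$ of $V\cap D$, then $|V\setminus V_0|=0$.*

*Proof.* For $\varphi\in C_c^\infty(D)$, the function $\varphi1_{V_0}$ is smooth in $V$. By approximation, $v1_{V_0}\in H^1(V)$. Hence $1_{V_0}=v1_{V_0}/u$ belongs to $H^1_{loc}(V)$. It is therefore constant a.e. in $V$. ∎

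*Proof of Theorem 1.1.* We use the following standard fact [HP, Chapter 3]. A function in $H^1(\mathbb R^n)$ belongs to $H^1_0(\Omega)$ exactly when its quasi-continuous representative vanishes outside $\Omega$, up to a set of zero capacity. With the invariances noted in Section 1, this gives (c)$\Rightarrow$(b). The implication (b)$\Rightarrow$(a) is trivial.

Assume (a), and take $\mathbf a$ as in Proposition 5.1. Put $v(x)=\tilde u(\pm x+z)/c$, and let $D$ be the preimage of $\tilde\Omega$ under $x\mapsto\pm x+z$.

The set of points near which $u=v$ is closed in $U\cap D$. Indeed, at a limit point $\nabla v=\nabla u\neq0$, so both functions are analytic near it. Thus $u=v$ on a component of $U\cap D$. By Lemma 5.1, $u=v$ a.e. in the fixed ball $U$, and $\pm U+z\subset\tilde\Omega$ up to a null set.

Every neighbourhood of $0$ in $\Theta$ has positive measure, so we may apply this along a sequence $\mathbf a_k\to0$. Passing to a subsequence, the sign is fixed and the bounded translations $z_k$ converge to some $z$. The inclusion $\pm U+z\subset\tilde\Omega$, up to a null set, persists. The eigenfunctions converge in $L^2(\mathbb R^n)$ to the positive Euclidean ones. Hence the constants $c_k$, which are ratios of $L^2(U)$ norms, converge to some $c>0$.

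Define $u$, $v$ and $D$ now for $\Phi_0$, with these limiting parameters. Then $u=v$ a.e. in $U$. Both functions are analytic throughout their domains, so they agree on a component $V_0$ of $\Omega\cap D$. Lemma 5.1, applied twice, shows that $V_0$ has full measure in both $\Omega$ and $D$.

Therefore $u=v$ a.e. in $\mathbb R^n$. Up to zero capacity, the positivity set of their common quasi-continuous representative equals both $\Omega$ and $D$. This is (c). ∎

*Proof of Corollary 1.2.* Suppose two cylinders have the same frequencies. By Theorem 1.1, their Euclidean first eigenfunctions agree after a translation and possibly a point reflection. Each is the product of a planar first eigenfunction with a sine. Integrating in $x_3$ shows that the planar eigenfunctions agree in the same way. The last paragraph of the preceding proof then applies. ∎
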